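\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tq}{\tilde q}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}

\title{How Far Can the 20-60-20 Ratio Be Moved?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If a normal vector is split by any linear benchmark into lower, middle and upper groups of masses $\tq$, $1-2\tq$, $\tq$, where $\tq=0.198\ldots$, then the three groups have the same covariance matrix. We ask which other ratios can have this property for every linear benchmark, assuming only that the population has finite second moments and gives no mass to hyperplanes. We show that each other ratio is impossible in all sufficiently high dimensions, and we find the asymptotic size of the remaining freedom. In dimension $n$, if the three masses are bounded below by a fixed constant, then both tail masses lie between $\tq-(c_-+o(1))/n$ and $\tq+(c_++o(1))/n$. The constants $c_-\approx0.464$ and $c_+\approx0.084$ are explicit, and spherical examples show that both are optimal.

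\smallskip
{\noindent\small
{\bf Keywords:} 20-60-20 rule, conditional covariance matrix, thin shell, random projection, spherical distribution.\\[.4em]
{\bf MSC2020:} 62H05, 62E10, 60E05, 60F05.}
\end{abstract}

\section*{Introduction}
The 20-60-20 rule recommends dividing a population, ranked by some benchmark, into a bottom fifth, a middle part and a top fifth. Jaworski and Pitera \cite{JP16} gave it a mathematical meaning. If the population is a normal vector and the benchmark is linear, then exactly one symmetric split makes the three conditional covariance matrices equal. Its tails have mass $\tq=0.198\ldots$, whatever the parameters and the benchmark.

They motivate this result by asking why one should see this ratio and not 10/80/10 or 30/40/30. Their answer assumes a normal population, so it leaves open the possibility that other populations have other ratios. In low dimension this does happen. We will give a population in $\bR^3$ which is balanced by 10/80/10 for every linear benchmark.

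Our main result is that in high dimension it cannot happen. For any ratio other than that of \cite{JP16} there is a dimension above which no population with finite second moments and continuous benchmarks is balanced by that ratio for all linear benchmarks. We also determine how this critical dimension diverges. For the ratio $q/(1-2q)/q$ it is asymptotic to $c_+/(q-\tq)$ as $q\downarrow\tq$, and to $c_-/(\tq-q)$ as $q\uparrow\tq$. No symmetry, independence, log-concavity or higher moment is assumed.

The closest earlier results concern normal or elliptical laws. The note \cite{JP17} computes conditional covariance matrices of elliptical vectors, and observes that the rule does not carry over to them in general. Bieniek, Jelito and Pitera \cite{BJP26} keep the normal law and show that no other ratio arises for two wide classes of dispersion measures. We keep the covariance and let the law vary. The rule has also been turned into tests of normality, see \cite{JelPit21,Woz24}. To our knowledge, no bound on the ratio for general populations was known.

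The proof rests on the observation that balance forces the standardised population into a thin spherical shell. A qualitative relative of this is Kelker's theorem that constant conditional variance singles out the normal law among elliptical ones \cite{Kel70}. It is classical that a thin shell makes typical projections nearly normal \cite{Sud78,DF84}. Bobkov, Chistyakov and G\"otze proved quantitative versions \cite{BCG17,BCG18}, reaching the rate $(\log n)/n$ under a second order correlation condition \cite{BCG20}. Hall and Li \cite{HL93} and Leeb \cite{Lee13} showed that typical conditional means and variances are then nearly those of a normal vector. From this literature, and from \cite{Buc17}, we take the idea of controlling fluctuations over directions by the inner product of two independent copies. Here the necessary hypotheses have to be deduced from the balance, and the errors have to be $o(1/n)$, so we prove the estimates that we need.

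The paper is arranged as follows. Section~\ref{S:pre} fixes the notation, and Section~\ref{S:bal} defines universal balance. In Section~\ref{S:main} we state the main result, Theorem~\ref{th:1}, and prove the bounds on the ratio. Section~\ref{S:sph} contains the examples, which show that the bounds are sharp.

\section{Preliminaries}\label{S:pre}
A {\it population} is a random vector $X$ in $\bR^n$ such that $E|X|^2<\infty$ and $\bP[X\in H]=0$ for every affine hyperplane $H$. Its covariance matrix is invertible. We call $X$ {\it standardised} if $EX=0$ and $E[XX^T]=I$. In that case
\begin{equation}\label{eq:bessel}
|E[\zeta X]|^2\le E\zeta^2\quad\text{for every random variable }\zeta .
\end{equation}
We write $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms of a matrix.

Let $Z$ be a standard normal variable with density $\phi$ and tail function $\bPhi$, and let $t_q=\bPhi^{-1}(q)$. We use the following form of the 20-60-20 rule (\cite[Theorem 1]{JP16}, and \cite[Theorem 5.2]{JP17} for uniqueness without symmetry). There is exactly one partition of $\bR$ into three intervals on which $Z$ has equal conditional variances. Both of its tails have mass $\tq=0.198089\ldots$. The numbers $t=t_{\tq}=0.848464\ldots$ and $\mu=\phi(t)/\tq=1.40515\ldots$ satisfy
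\begin{equation}\label{eq:gauss}
t=(1-2\tq)\mu .
\end{equation}
Two further positive numbers will appear,
\[
d=\mu^2-t^2-1\approx0.2546,\qquad d'=(\mu-t)^2-1+2\tq\mu^2\approx0.0922 .
\]

For $n\ge6$, let $U$ be uniform on the unit sphere of $\bR^n$. For any unit vector $\theta$, the variable $\xi=\sqrt n\langle U,\theta\rangle$ has a density $\phi_n(z)$ proportional to $(1-z^2/n)_+^{(n-3)/2}$. We denote its tail function by $\bPhi_n$. By the formulas of Stirling and Taylor, $\phi_n\to\phi$ uniformly, $\phi_n(z)\le Ce^{-z^2/4}$, and
\begin{equation}\label{eq:phin}
\int_{\bR}(1+z^2)\Big|\phi_n(z)-\phi(z)+\frac{\phi^{(4)}(z)}{4n}\Big|\,dz=O(n^{-2}).
\end{equation}
Let $p_0,p_1,\ldots$ be the orthonormal polynomials of $\phi_n$. We recall the Funk--Hecke formula and Laplace's integral \cite[Chapter 2]{AH12}. For unit vectors $\theta,\theta'$ with $\rho=\langle\theta,\theta'\rangle$,
\begin{equation}\label{eq:FH}
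E\big[p_k(\sqrt n\langle U,\theta\rangle)\,p_\ell(\sqrt n\langle U,\theta'\rangle)\big]=\one_{\{k=\ell\}}P_\ell(\rho),
\end{equation}
where $P_\ell(\rho)=E(\rho+i\sqrt{1-\rho^2}\,\zeta)^\ell$ and $\zeta$ is one coordinate of a uniform unit vector in $\bR^{n-1}$. Thus $P_1(\rho)=\rho$ and $P_2(\rho)=(n\rho^2-1)/(n-1)$. The modulus of $\rho+i\sqrt{1-\rho^2}\,\zeta$ is at most $\min(1,(\rho^2+\zeta^2)^{1/2})$, which gives
\begin{equation}\label{eq:Pl}
|P_\ell(\rho)|\le\rho^2+\tfrac1{n-1}\quad(\ell\ge2),\qquad |P_\ell(\rho)|\le C(|\rho|^3+n^{-3/2})\quad(\ell\ge3).
\end{equation}
We will also use the Poincar\'e inequality $\Var f(U)\le\frac1{n-1}E|\nabla_Sf(U)|^2$, where $f$ is Lipschitz and $\nabla_S$ is the spherical gradient.

\section{The universal balance}\label{S:bal}
A {\it ratio} is a pair $(q_1,q_2)$ of positive numbers for which $q_0:=1-q_1-q_2$ is positive. For $u\ne0$, the quantiles of the benchmark $Y=\langle u,X\rangle$ determine the lower group $G_1(u)$, the middle group $G_0(u)$ and the upper group $G_2(u)$. They have probabilities $q_1$, $q_0$ and $q_2$.

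\begin{definition}
A population $X$ is {\it universally balanced} with ratio $(q_1,q_2)$ if
\[
\Cov[X\mid G_1(u)]=\Cov[X\mid G_0(u)]=\Cov[X\mid G_2(u)]\quad\text{for every }u\ne0 .
\]
We denote by $\cR_n$ the set of ratios of universally balanced populations in $\bR^n$. The {\it critical dimension} of a ratio is $N(q_1,q_2)=\sup\{n:(q_1,q_2)\in\cR_n\}$, with $\sup\emptyset=0$.
\end{definition}

This is the equilibrium state of \cite{JP16}, required for all linear benchmarks with one ratio. Normal vectors show that $N(\tq,\tq)=\infty$. Deleting a coordinate preserves universal balance, so $\cR_{n+1}\subset\cR_n$. Replacing $u$ by $-u$ exchanges $q_1$ and $q_2$. The property is also affine invariant, so we may assume that $X$ is standardised and $|u|=1$.

Put $v_j=E[X;G_j(u)]$ and $\Gamma=\sum_{j=0}^2v_jv_j^T/q_j$. By the law of total covariance, the three conditional covariance matrices are equal if and only if each of them is $I-\Gamma$, that is,
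\begin{equation}\label{eq:bal}
E[XX^T;G_j(u)]=q_jI+\frac{v_jv_j^T}{q_j}-q_j\Gamma,\qquad j=0,1,2 .
\end{equation}
We have $0\le\Gamma\le I$, and $\Gamma$ has rank at most two because $v_0+v_1+v_2=0$. Also $|v_j|^2\le q_j$ by \eqref{eq:bessel}. Hence balance implies
\begin{equation}\label{eq:three}
\big\|E[XX^T;G_j(u)]-q_jI\big\|_1\le3 .
\end{equation}
The matrix $q_jI$ has trace norm of order $n$, so \eqref{eq:three} is a strong restriction in high dimension.

\section{The 20/60/20 principle without normality}\label{S:main}
For $w>0$ let
\[
Q(w)=\bPhi(t/\sqrt w),\qquad \Lambda(w)=(w-1)(Q(w)-\tq),\qquad M(w)=\int_1^w(Q(r)-\tq)\,dr .
\]
The function $Q$ is strictly increasing and $Q(1)=\tq$. Therefore $\lambda(w):=M(w)/\Lambda(w)$ lies in $(0,1)$ for $w\ne1$. Since $Q(w)\to1/2$, we have $\lambda(w)\to1$ as $w\to\infty$. Since $Q$ is strictly concave on $[t^2/3,\infty)$, we have $\lambda(w)<1/2$ for $t^2/3<w<1$. We set
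\begin{equation}\label{eq:const}
\lambda_*=\inf_{w\ne1}\lambda(w),\qquad c_-=\frac{t\phi(t)}{2d},\qquad c_+=(1-2\lambda_*)c_- .
\end{equation}
Both $c_-$ and $c_+$ are positive. Numerical evaluation gives $\lambda_*\approx0.410$ (near $w=0.19$), $c_-\approx0.464$ and $c_+\approx0.084$. These three decimal values play no role in the proofs.

\begin{theorem}\label{th:1}
Let $\delta,\varepsilon>0$. For all $n\ge n_0(\delta,\varepsilon)$ the following statements hold.
\begin{enumerate}
\item[(a)] If $(q_1,q_2)\in\cR_n$ and $\min(q_0,q_1,q_2)\ge\delta$, then
\[
-c_--\varepsilon\le n(q_i-\tq)\le c_++\varepsilon\quad(i=1,2),\qquad n|q_1-q_2|\le\varepsilon .
\]
\item[(b)] If $-c_-+\varepsilon\le n(q-\tq)\le c_+-\varepsilon$, then $(q,q)\in\cR_n$. The population can be taken spherical, with a bounded density of compact support.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:1}
The critical dimension is finite for every ratio other than $(\tq,\tq)$. Moreover,
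\[
\lim_{q\downarrow\tq}\,(q-\tq)N(q,q)=c_+,\qquad\lim_{q\uparrow\tq}\,(\tq-q)N(q,q)=c_- .
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
A ratio with $N=\infty$ belongs to every $\cR_n$, so it is $(\tq,\tq)$ by (a). Let $q\downarrow\tq$. Part (b) gives $N(q,q)\ge\lfloor(c_+-\varepsilon)/(q-\tq)\rfloor\to\infty$. Part (a), applied with $n=N(q,q)$, then gives $(q-\tq)N(q,q)\le c_++\varepsilon$. The other limit is obtained in the same way.
\end{proof}

Let us outline the proof of (a). We average the balance equations over a random benchmark. If the quantiles did not depend on the benchmark, the averaged equations would involve only the law of $W=|X|^2/n$. The trace of \eqref{eq:bal} would fix $E\Lambda(W)$, the variance of the benchmark would express the ratio through $EM(W)$, and the bounds would follow from $\lambda_*\Lambda\le M\le\Lambda$. Lemmas~\ref{lm:mix} and~\ref{lm:lin} contain this computation. Lemmas~\ref{lm:var}--\ref{lm:avg} show that the dependence of the quantiles on the benchmark costs only $o(1/n)$. Part (b) is proved in Section~\ref{S:sph}.

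In the first two lemmas $n\to\infty$, and $W=W_n$ is a positive random variable, independent of $\xi$ and $Z$, such that
\begin{equation}\label{eq:W}
EW=1,\qquad E(\sqrt W-1)^2=O(1/n).
\end{equation}
We put $Y=\sqrt W\xi$. By the Cauchy--Schwarz inequality, $E|W-1|=O(n^{-1/2})$.

\begin{lemma}\label{lm:mix}
Let $\psi(y)$ be one of the functions $\one_{\{y>s\}}$, $(y-s)_+$, $(y-s)_+^2$. Uniformly for $s$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{eq:mix0}
E\psi(Y)=E\psi(Z)+O(1/n),\qquad E[W;Y>s]=\bPhi(s)+O(1/n).
\end{equation}
If $s\to t$, then
\begin{align}
E(Y-s)_+^2-E(Z-s)_+^2&=EM(W)-\frac{t\phi(t)}{2n}+o(1/n),\label{eq:mix1}\\
E[W-1;Y>s]&=E\Lambda(W)+o(1/n).\label{eq:mix2}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:mix}]
By \eqref{eq:phin}, replacing $\xi$ with $Z$ changes the expectations in \eqref{eq:mix0} by $O(1/n)$. Each of the functions $H(w)=E\psi(\sqrt wZ)$ and $H(w)=w\bPhi(s/\sqrt w)$ is smooth near $1$ and is $O(1+w)$. Hence
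\[
|H(w)-H(1)-H'(1)(w-1)|\le C(\sqrt w-1)^2\quad\text{for all }w>0,
\]
and \eqref{eq:mix0} follows from \eqref{eq:W}.

By \eqref{eq:mix0}, the left side of \eqref{eq:mix1} has derivative $O(1/n)$ in $s$, so we may take $s=t$. Let $J(w)=E(\sqrt wZ-t)_+^2$. Gaussian integration by parts gives $J'=Q$, and so $EJ(W)-J(1)=EM(W)$. By \eqref{eq:phin},
\[
E(Y-t)_+^2=EJ(W)-\frac1{4n}E\int_{\bR}(\sqrt Wz-t)_+^2\phi^{(4)}(z)\,dz+O(n^{-2}).
\]
The inner integral is a continuous function of $W$ of size $O(1+W)$, and $W\to1$ in $L^1$. Its expectation therefore tends to $\int_t^\infty(z-t)^2\phi^{(4)}(z)\,dz=2t\phi(t)$. This proves \eqref{eq:mix1}.

Finally, \eqref{eq:phin} and \eqref{eq:W} give
\[
E[W-1;Y>s]=E\big[(W-1)(\bPhi(s/\sqrt W)-\bPhi(s))\big]+O(n^{-3/2}).
\]
The derivative of the last integrand in $s$ is $O((\sqrt W-1)^2)$. Setting $s=t$ thus costs $o(1/n)$, and we get \eqref{eq:mix2}.
\end{proof}

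\begin{lemma}\label{lm:lin}
For $i=1,2$, suppose that $x_i:=q_i-\tq\to0$, that $s_i=t_{q_i}+O(1/n)$, and that
\[
\alpha_i=q_is_i+E(Y-s_i)_++o(1/n),\qquad\beta_i=q_is_i^2+E[Y^2-s_i^2;Y>s_i]+o(1/n).
\]
Then the quantity
\[
F_i:=\beta_i-q_i-\frac{\alpha_i^2}{q_i}+q_i\Big(\frac{\alpha_1^2}{q_1}+\frac{\alpha_2^2}{q_2}+\frac{(\alpha_1-\alpha_2)^2}{q_0}\Big)
\]
satisfies
\[
F_i=d'x_i+\frac{d-d'}2(x_1+x_2)+EM(W)-\frac{t\phi(t)}{2n}+o(1/n)+O(x_1^2+x_2^2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:lin}]
Let $R$ stand for any term $o(1/n)+O(x_1^2+x_2^2)$. Put $e_k=E(Y-t)_+^k-E(Z-t)_+^k$ for $k=1,2$. By \eqref{eq:mix0}, these numbers are $O(1/n)$, and they change by $o(1/n)$ when $t$ is replaced with $s_i$.

The functions $s\mapsto qs+E(Z-s)_+$ and $s\mapsto qs^2+E[Z^2-s^2;Z>s]$ are stationary at $s=t_q$. Their values there are $\phi(t_q)$ and $q+t_q\phi(t_q)$, which have derivatives $t_q$ and $t_q^2$ in $q$. Since $y^2-s^2=(y-s)^2+2s(y-s)$, we get
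\[
\alpha_i=\tq\mu+tx_i+e_1+R,\qquad\beta_i=\tq+t\tq\mu+t^2x_i+2te_1+e_2+R .
\]
It follows that $(\alpha_1-\alpha_2)^2=R$ and $\alpha_i^2/q_i=\tq\mu^2+(2\mu t-\mu^2)x_i+2\mu e_1+R$. We substitute this into $F_i$. The constant term is $\tq\mu(t-(1-2\tq)\mu)$ and the coefficient of $e_1$ is $2(t-(1-2\tq)\mu)$. Both vanish by \eqref{eq:gauss}, leaving
\[
F_i=d'x_i+\tq(2\mu t-\mu^2)(x_1+x_2)+e_2+R .
\]
By \eqref{eq:gauss} again, $d'+2\tq(2\mu t-\mu^2)=d$. It remains to apply \eqref{eq:mix1}.
\end{proof}

We now turn to a standardised population $X$, with $U$ independent of $X$. For a unit vector $u$ we write
\[
W=\frac{|X|^2}n,\qquad\theta=\frac X{|X|},\qquad\xi=\sqrt n\langle u,\theta\rangle,\qquad Y=\langle u,X\rangle=\sqrt W\xi,
\]
and we put $\eta^2=E(\sqrt W-1)^2$. The symbol $E_X$ denotes expectation over $X$ with $u$ fixed. Without the subscript, we set $u=U$ and integrate over both variables. In that case $\xi$ is independent of $X$ and has density $\phi_n$.

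A star refers to the probability measure $d\bP^*=W\,d\bP$. Its advantage is that $E^*[\theta\theta^T]=I/n$. Let $\rho=\langle\theta,\theta'\rangle$, where $X'$ is an independent copy of $X$ under $\bP^*$. Then
\begin{equation}\label{eq:rho2}
E^*[\rho^2\mid X]=\frac1n,\qquad E^*\rho=|E^*\theta|^2=\frac1n\big|E[(\sqrt W-1)X]\big|^2\le\frac{\eta^2}n .
\end{equation}
Let $g=\sum_\ell g_\ell p_\ell\in L^2(\phi_n)$. Applying \eqref{eq:FH} to the tensor powers $1,\theta,\theta\theta^T$, with their Euclidean norms, we get
\begin{equation}\label{eq:exp}
E\big|E_X^*[\theta^{\otimes k}g(\xi)]\big|^2=\sum_{\ell\ge0}g_\ell^2\,E^*[\rho^kP_\ell(\rho)],\qquad k=0,1,2 .
\end{equation}
Every term is nonnegative, as one sees by taking $g=p_\ell$. The term $\ell=0$ is the squared norm of the mean.

\begin{lemma}\label{lm:var}
If $E^*f(W,\xi)^2<\infty$, then $\Var\big(E_X^*f(W,\xi)\big)\le\frac3nE^*f(W,\xi)^2$, the variance being taken over $u=U$.
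\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:var}]
Write $f(w,\cdot)=\sum_\ell a_\ell(w)p_\ell$. By \eqref{eq:FH}, the variance equals $\sum_{\ell\ge1}E^*[a_\ell(W)a_\ell(W')P_\ell(\rho)]$. The first term is $|E^*[a_1(W)\theta]|^2\le\frac1nE^*a_1(W)^2$. For $\ell\ge2$, we use $|aa'|\le(a^2+a'^2)/2$ together with \eqref{eq:Pl} and \eqref{eq:rho2}. This bounds the $\ell$-th term by $(\frac1n+\frac1{n-1})E^*a_\ell(W)^2$.
\end{proof}

In Lemmas~\ref{lm:thr}--\ref{lm:avg} we assume that $X$ is standardised and universally balanced, and that its upper group has mass $q\in[\delta,(1-\delta)/2]$. The dimension is large in terms of $\delta$. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$, and the rates in $o(\cdot)$, depend only on $\delta$.

Let $b(u)$ be the least number such that $\bP[\langle u,X\rangle>b(u)]=q$. By Chebyshev's inequality, $|b(u)|\le K:=\delta^{-1/2}$. Define $T_u(y)=E_X[W;Y>y]$. The trace of \eqref{eq:three} and Lemma~\ref{lm:var} give
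\begin{equation}\label{eq:T}
|T_u(b(u))-q|\le3/n,\qquad\Var T_U(y)\le3/n .
\end{equation}
For $\sigma\in[n^{-1},n^{-1/2}]$, we will say that $y$ is a {\it $\sigma$-centre} if $1\lesssim y\le K$ and
\[
\bP[|b(U)-y|>h]\lesssim\sigma^2/h^2\quad\text{for all }h>0 .
\]

\begin{lemma}\label{lm:thr}
There is $y_0$ such that $ET_U(y_0)=q+3/n$. If $\sigma\in[n^{-1},n^{-1/2}]$ and $\Var T_U(y)\lesssim\sigma^2$ for all $|y|\le K$, then $y_0$ is a $\sigma$-centre. In particular, it is an $n^{-1/2}$-centre.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:thr}]
Let $T(y)=ET_U(y)=\bP^*[Y>y]$. Then $T(0)=1/2$, and
\[
-T'(y)=E^*\big[W^{-1/2}\phi_n(y/\sqrt W)\big]\lesssim E\sqrt W\le1 .
\]
By \eqref{eq:T}, $T(K)\le q+3/n\le1/2-\delta/4$. So $y_0$ exists and $1\lesssim y_0\le K$.

We also get $\bP^*[0<Y\le K]\ge\delta/4$. The part of this event on which $W>L$ has probability $O(L^{-1/2})$, while $\bP^*[W<1/L]\le1/L$. Hence $\bP^*[1/L\le W\le L]\ge\delta/8$ for some $L=L(\delta)$. Consequently, $-T'\ge c$ on $[-K,K]$ for some $c=c(\delta)>0$.

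If $b(u)>y_0+h$, then $y_0+h\le K$ and $T_u(y_0+h)\ge q-3/n$, whereas $T(y_0+h)\le q+3/n-ch$. If $b(u)<y_0-h$, then $y_0-h\ge-K$ and $T_u(y_0-h)\le q+3/n$, whereas $T(y_0-h)\ge q+3/n+ch$. For $h\ge12/(cn)$, the claim now follows from Chebyshev's inequality. For smaller $h$ it is trivial, since $\sigma\ge1/n$.
\end{proof}

The next lemma bounds the error made by replacing the quantile $b(U)$ with a constant.

\begin{lemma}\label{lm:sliver}
Let $y$ be a $\sigma$-centre, and let $D$ be the event that $Y$ lies between $y$ and $b(U)$. For every Borel function $\kappa\ge0$,
\[
E[(1+\sqrt W)\kappa(W);D]\lesssim\sigma\big(E\kappa(W)^2\big)^{1/2}.
\]
Moreover, $E[|Y-y|;D]\lesssim\sigma^2\log n+\sigma n^{-1/2}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:sliver}]
We may assume that $E\kappa(W)^2=1$. Put $\omega=(1+\sqrt W)\kappa(W)$, so that $E\omega\le2$. For $h\le y/2$,
\[
\pi_h(w):=\bP[|\sqrt w\xi-y|\le h]\lesssim hw^{-1/2}e^{-y^2/(16w)} .
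\]
Hence $(1+\sqrt w)\pi_h(w)\lesssim h$ and $(1+\sqrt w)^2\pi_h(w)/w\lesssim h$ for all $w>0$. Let $V_h(u)=E_X[\omega;|Y-y|\le h]$. The first bound gives $EV_h(U)\lesssim h$. The second, with Lemma~\ref{lm:var}, gives
\[
\Var V_h(U)\le\tfrac3nE[\omega^2\pi_h(W)/W]\lesssim h/n .
\]
For $h=2^j\sigma\le y/4$, $j\ge0$, let $D_h=D\cap\{h<|Y-y|\le2h\}$. On this event $|b(U)-y|>h$. We split $V_{2h}(U)$ into its mean and its fluctuation, and apply the Cauchy--Schwarz inequality to the latter. This yields
\begin{equation}\label{eq:dyadic}
E[\omega;D_h]\le E\big[V_{2h}(U);|b(U)-y|>h\big]\lesssim\frac{\sigma^2}h+\frac\sigma{\sqrt{nh}} .
\end{equation}
On the rest of $D$, either $|Y-y|\le\sigma$ or $|b(U)-y|>y/4$. These two parts contribute $O(\sigma)$ and $O(\sigma^2)$ to $E[\omega;D]$. Summing \eqref{eq:dyadic} and using $n\sigma\ge1$, we obtain the first claim.

For the second claim take $\kappa=1$ and multiply \eqref{eq:dyadic} by $2h$ before summing. There are $O(\log n)$ terms. The two remaining parts contribute $O(\sigma^2)$, because $|Y-y|\le2K$ on $D$.
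\end{proof}

\begin{lemma}\label{lm:shell}
We have $\eta^2\lesssim1/n$. Equivalently, $E(|X|-\sqrt n)^2\lesssim1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:shell}]
By \eqref{eq:T}, $E[W-1;Y>b(U)]\le3/n$. Lemma~\ref{lm:sliver} with $y=y_0$, $\sigma=n^{-1/2}$ and $\kappa(w)=|\sqrt w-1|$ gives
\[
E\big[(W-1)(\bPhi_n(y_0/\sqrt W)-\bPhi_n(y_0))\big]=E[W-1;Y>y_0]\le\frac3n+O\Big(\frac\eta{\sqrt n}\Big).
\]
Since $1\lesssim y_0\le K$, the difference $\bPhi_n(y_0/\sqrt w)-\bPhi_n(y_0)$ has the sign of $w-1$, and its absolute value is $\gtrsim\min(1,|\sqrt w-1|)$. Also $|w-1|\min(1,|\sqrt w-1|)\ge(\sqrt w-1)^2$. Thus $\eta^2\lesssim1/n+\eta/\sqrt n$, which implies the claim.
\end{proof}

In particular, \eqref{eq:W} holds. For $|y|\le K$ we have $|\bPhi_n(y/\sqrt w)-\bPhi_n(y)|\lesssim\min(1,|\sqrt w-1|)$, and therefore
\begin{equation}\label{eq:swap}
E\big[(1+W)\,|\one_{\{Y>y\}}-\one_{\{\xi>y\}}|\big]\lesssim\eta+\eta^2\lesssim n^{-1/2}.
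\end{equation}
So far we have used only the trace of \eqref{eq:three}. The full matrix inequality gives a better concentration of the quantile.

\begin{lemma}\label{lm:angle}
We have $E^*|\rho|^3\lesssim n^{-5/4}$, and $t_q$ is an $n^{-5/8}$-centre.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:angle}]
Let $g(z)=\one_{\{z>y_0\}}$ and $\chi=g(\xi)-\one_{\{Y>b(u)\}}$. The matrix $E_X[XX^T\chi]$ has operator norm at most $1$ and trace norm at most $nE_X[W|\chi|]$. Its squared Frobenius norm is at most the product of these bounds. By Lemma~\ref{lm:sliver} with $\kappa(w)=\sqrt w$, and by \eqref{eq:swap}, we have $E[W|\chi|]\lesssim n^{-1/2}$. Together with \eqref{eq:three}, this gives
\[
E\big\|nE_X^*[\theta\theta^Tg(\xi)]-qI\big\|_F^2\lesssim\sqrt n .
\]
The left side is at least the mean squared distance of the random matrix from its own mean. By \eqref{eq:exp}, it is thus at least $n^2g_2^2E^*[\rho^2P_2(\rho)]$. Now $g_2^2=y_0^2\phi(y_0)^2/2+o(1)\gtrsim1$ and $E^*[\rho^2P_2(\rho)]\ge E^*\rho^4-\frac1{n(n-1)}$. Hence $E^*\rho^4\lesssim n^{-3/2}$, and
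\[
E^*|\rho|^3\le(E^*\rho^2\,E^*\rho^4)^{1/2}\lesssim n^{-5/4}.
\]

Next, for $|y|\le K$, write
\[
T_u(y)=E_X^*[\one_{\{\xi>y\}}]+E_X^*[\one_{\{Y>y\}}-\one_{\{\xi>y\}}].
\]
The second summand has variance $O(n^{-3/2})$, by Lemma~\ref{lm:var} and \eqref{eq:swap}. By \eqref{eq:exp}, the variance of the first is at most $\sup_{\ell\ge1}E^*P_\ell(\rho)$. Here $E^*P_1(\rho)\le\eta^2/n$ and $E^*P_2(\rho)=0$ by \eqref{eq:rho2}, and the other terms are $O(n^{-5/4})$ by \eqref{eq:Pl}. Lemma~\ref{lm:thr} now shows that $y_0$ is an $n^{-5/8}$-centre. By \eqref{eq:mix0}, $\bPhi(y_0)=q+O(1/n)$. Hence $t_q=y_0+O(1/n)$, and $t_q$ is an $n^{-5/8}$-centre too.
\end{proof}

\begin{lemma}\label{lm:avg}
Let $s=t_q$, and put
\[
v(u)=E_X[X;Y>b(u)],\qquad A(u)=\langle u,v(u)\rangle,\qquad B(u)=E_X[Y^2;Y>b(u)].
\]
Then
\begin{align}
EA(U)&=qs+E(Y-s)_++o(1/n),\label{eq:A}\\
EB(U)&=qs^2+E[Y^2-s^2;Y>s]+o(1/n),\label{eq:B}\\
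E[W-1;Y>b(U)]&=E[W-1;Y>s]+o(1/n).\label{eq:C}
\end{align}
Moreover, $E|v(U)-\phi(s)U|^2=o(1)$ and $\Var A(U)=o(1/n)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm:avg}]
We use Lemma~\ref{lm:sliver} with $y=s$ and $\sigma=n^{-5/8}$. Both $E[|Y-s|;D]$ and $E[|W-1|;D]$ are $O(n^{-9/8})$. We have
\[
A(u)=qs+E_X[Y-s;Y>b(u)],\qquad B(u)=qs^2+E_X[Y^2-s^2;Y>b(u)],
\]
and $|Y+s|\le2K$ on $D$. This proves \eqref{eq:A}--\eqref{eq:C}. In particular, $EA(U)=\phi(s)+o(1)$ by \eqref{eq:mix0}.

Let $g(z)=\one_{\{z>s\}}$ and $\hat v(u)=E_X[\sqrt Wg(\xi)X]=\sqrt nE_X^*[\theta g(\xi)]$. By \eqref{eq:bessel}, Lemma~\ref{lm:sliver} and \eqref{eq:swap},
\[
E|v(U)-\hat v(U)|^2\le E\big(\one_{\{Y>b(U)\}}-\sqrt Wg(\xi)\big)^2=o(1).
\]
By \eqref{eq:exp}, $E|\hat v(U)|^2=n\sum_\ell g_\ell^2E^*[\rho P_\ell(\rho)]$. The term $\ell=0$ is at most $\eta^2$, and the term $\ell=1$ equals $g_1^2=\phi(s)^2+o(1)$. By \eqref{eq:Pl} and Lemma~\ref{lm:angle}, the other terms sum to at most $nE^*[|\rho|^3+|\rho|/(n-1)]=o(1)$. Therefore
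\[
E|v(U)-\phi(s)U|^2=E|v(U)|^2-2\phi(s)EA(U)+\phi(s)^2=o(1).
\]

Finally, $A(u)$ is the maximum of $\langle u,E[X;G]\rangle$ over events $G$ of probability $q$. This formula defines a convex Lipschitz function on $\bR^n$, with subgradient $v(u)$ at $u$. Thus, for almost every unit vector $u$,
\[
|\nabla_SA(u)|=|v(u)-A(u)u|\le|v(u)-\phi(s)u|.
\]
The Poincar\'e inequality gives $\Var A(U)=o(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}(a)]
Take any sequence of standardised, universally balanced populations with $n\to\infty$ and $\min(q_0,q_1,q_2)\ge\delta$. It is enough to prove the asserted inequalities eventually along a subsequence. We may therefore assume that the ratios converge.

{\it Step 1: the limit ratio.} One of $q_1,q_2$ is at most $(1-\delta)/2$. After exchanging them if necessary, Lemma~\ref{lm:shell} applies, and so $W\to1$ in $L^1$. For every fixed $y$ we have
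\[
|E_X\one_{\{Y>y\}}-T_u(y)|\le E|W-1|\to0,\qquad ET_U(y)\to\bPhi(y),\qquad\Var T_U(y)\to0 .
\]
By monotonicity in $y$, the distribution function of $\langle U,X\rangle$ given $U$ converges uniformly to the normal one, in probability. So we can choose unit vectors $u_n$ such that $\langle u_n,X\rangle\to Z$ in law. All second moments equal $1$, so the quantile functions converge in $L^2(0,1)$. The three conditional variances of the benchmark therefore converge to those of $Z$ for the limit ratio. They are equal, and hence $q_1,q_2\to\tq$. From now on Lemma~\ref{lm:avg} applies to the upper group and, with $-u$ in place of $u$, to the lower group.

{\it Step 2: the variance of the benchmark.} Let $A_1=-\langle u,v_1\rangle$, $A_2=\langle u,v_2\rangle$ and $B_i=E_X[Y^2;G_i(u)]$. Evaluating the quadratic forms in \eqref{eq:bal} at $u$, we get
\[
B_i=q_i+\frac{A_i^2}{q_i}-q_i\Big(\frac{A_1^2}{q_1}+\frac{A_2^2}{q_2}+\frac{(A_1-A_2)^2}{q_0}\Big),\qquad i=1,2 .
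\]
We average over $u=U$ and set $\alpha_i=EA_i$, $\beta_i=EB_i$. Since $\Var A_i=o(1/n)$, this gives $F_i=o(1/n)$. By \eqref{eq:A} and \eqref{eq:B}, Lemma~\ref{lm:lin} applies. Subtracting and averaging the two equations, we obtain
\[
d'(x_1-x_2)=R,\qquad d\,\frac{x_1+x_2}2=\frac{t\phi(t)}{2n}-EM(W)+R,
\]
where each $R$ is $o(1/n)+O(x_1^2+x_2^2)$. We know that $x_i\to0$, and $EM(W)=O(1/n)$ by \eqref{eq:mix0} and \eqref{eq:mix1}. As $d,d'>0$, it follows that $x_i=O(1/n)$, and then that
\begin{equation}\label{eq:ratio}
n(q_i-\tq)=\frac1d\Big(\frac{t\phi(t)}2-nEM(W)\Big)+o(1),\qquad i=1,2 .
\end{equation}
In particular, $n(q_1-q_2)\to0$.

{\it Step 3: the trace.} The trace of \eqref{eq:bal} for $j=2$ reads
\[
nE_X[W-1;G_2(u)]=\frac{|v_2|^2}{q_2}-q_2\sum_{j=0}^2\frac{|v_j|^2}{q_j}.
\]
By Lemma~\ref{lm:avg}, the vectors $v_2-\phi(t)U$ and $v_1+\phi(t)U$ tend to $0$ in mean square, and hence so does $v_0$. The mean of the right side therefore tends to $(1-2\tq)\tq\mu^2=t\phi(t)$. By \eqref{eq:C} and \eqref{eq:mix2},
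\begin{equation}\label{eq:trace}
nE\Lambda(W)\to t\phi(t).
\end{equation}
Since $\lambda_*\Lambda\le M\le\Lambda$, every limit point of $nEM(W)$ lies in $[\lambda_*t\phi(t),t\phi(t)]$. By \eqref{eq:ratio} and \eqref{eq:const}, every limit point of $n(q_i-\tq)$ lies in $[-c_-,c_+]$.
\end{proof}

\begin{remark}
Theorem~\ref{th:1}(a) says nothing about ratios in which one mass tends to zero as $n$ grows. Corollary~\ref{cor:1} needs no such restriction, because there the ratio is fixed or close to $(\tq,\tq)$.
\end{remark}

\begin{remark}
The rounded ratio $(0.2,0.2)$ also has a finite critical dimension. The asymptotic formula suggests a value near $c_+/(0.2-\tq)\approx44$. We have not made $n_0$ explicit, so this figure is not proved.
\end{remark}

\section{Equilibrium for spherical populations}\label{S:sph}
Let $X=\sqrt{nW}\,\Theta$, where $EW=1$ and $\Theta$ is a uniform unit vector independent of $W$. All benchmarks with $|u|=1$ have the law of $Y=\sqrt W\xi$. For the ratio $(q,q)$, let $b$ be the upper $q$-quantile of $Y$, and put $\alpha=E[Y;Y>b]$ and $\beta=E[Y^2;Y>b]$.

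By symmetry, $v_2=-v_1=\alpha u$ and $v_0=0$. The equations \eqref{eq:bal} for $j=1$ and $j=2$ coincide, and together they imply the one for $j=0$. Both sides of \eqref{eq:bal} are linear combinations of $uu^T$ and $I$. So they are equal as soon as their values at $u$ and their traces agree. Consequently, $X$ is universally balanced if and only if the two numbers
\begin{equation}\label{eq:two}
F=\beta-q-(1-2q)\frac{\alpha^2}q,\qquad F'=nE[W-1;Y>b]-(1-2q)\frac{\alpha^2}q
\end{equation}
vanish. We will solve these equations by moving a fraction of order $1/n$ of the population to two additional shells.

\begin{proof}[Proof of Theorem~\ref{th:1}(b)]
By compactness, it suffices to treat a sequence with $n(q-\tq)\to x\in(-c_-,c_+)$. The number $\bar\lambda=\frac12-\frac x{2c_-}$ lies in $(\lambda_*,1)$. Choose $w_1,w_2\ne1$ such that $\lambda(w_1)<\bar\lambda<\lambda(w_2)$. The linear system
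\begin{equation}\label{eq:system}
a_1M(w_1)+a_2M(w_2)=\bar\lambda\,t\phi(t),\qquad a_1\Lambda(w_1)+a_2\Lambda(w_2)=t\phi(t)
\end{equation}
has an invertible matrix $L$, and its solution $a^*$ has positive coordinates. Fix a closed disc $\mathcal D\subset(0,\infty)^2$ centred at $a^*$.

For $a\in\mathcal D$ and large $n$, let $W_0$ take the values $w_1$ and $w_2$ with probabilities $a_1/n$ and $a_2/n$. With the remaining probability, let it take the value $w_0=1+O(1/n)$ determined by $EW_0=1$. Let $W$ be the product of $W_0$ and an independent variable, uniform on $[1-1/n,1+1/n]$. Then $X$ has a bounded density of compact support, and \eqref{eq:W} holds uniformly in $a$. Since $M$ and $\Lambda$ are smooth and vanish to second order at $1$,
\[
nEM(W)\to a_1M(w_1)+a_2M(w_2),\qquad nE\Lambda(W)\to a_1\Lambda(w_1)+a_2\Lambda(w_2).
\]

By \eqref{eq:mix0}, $b=t_q+O(1/n)$. Lemma~\ref{lm:lin} applies with $q_1=q_2=q$, $s_i=b$, $\alpha_i=\alpha$ and $\beta_i=\beta$, and in this case $F_i=F$. With \eqref{eq:mix2} and \eqref{eq:gauss}, we get
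\[
nF=dx+nEM(W)-\tfrac12t\phi(t)+o(1),\qquad F'=nE\Lambda(W)-t\phi(t)+o(1).
\]
We have $\frac12t\phi(t)-dx=\bar\lambda\,t\phi(t)$. Hence the map $\Psi_n(a)=(nF,F')$ converges to $L(a-a^*)$. The convergence is uniform on $\mathcal D$, as the argument applies to any sequence of points of $\mathcal D$.

The density of $Y$ is positive near $b$, so $b$ depends continuously on $a$, and so does $\Psi_n$. For large $n$, the map $a\mapsto a-L^{-1}\Psi_n(a)$ sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, at which $F=F'=0$.
\end{proof}

We end with the three-dimensional example announced in the Introduction. It shows that $N(0.1,0.1)\ge3$.

Let $V$ take the two values $(17\pm\sqrt{229})/8$, with probabilities chosen so that $EV=\frac14$. From $V^2=\frac{17}4V-\frac{15}{16}$ we get $EV^2=\frac18$ and $EV^3=\frac{19}{64}$. Let $X$ be spherical in $\bR^3$, with the law of $|X|$ given by
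\[
Ef(|X|)=\tfrac45E[(1+V)f(1+V)].
\]
Given $|X|$, the coordinate $X_1$ is uniform on $[-|X|,|X|]$. Thus $X_1$ has density $\frac25\bP[1+V>|y|]$, and the thresholds $\pm1$ split the population in the ratio 10/80/10.

In the middle group $X_1$ is uniform on $[-1,1]$. Its variance is $\frac13$, and the mean of $|X|^2$ is $E(1+V)^2=\frac{13}8$. In the upper group, $X_1-1$ has mean $EV^2/(2EV)=\frac14$ and second moment $EV^3/(3EV)=\frac{19}{48}$. So its variance is again $\frac13$, and the mean of $X_1^2$ is $\frac{91}{48}$. The mean of $|X|^2$ in this group is $E[V(1+V)^2]/EV=\frac{51}{16}$. Since
\[
\tfrac12\big(\tfrac{13}8-\tfrac13\big)=\tfrac12\big(\tfrac{51}{16}-\tfrac{91}{48}\big)=\tfrac{31}{48},
\]
all three conditional covariance matrices equal $\operatorname{diag}(\frac13,\frac{31}{48},\frac{31}{48})$. By rotation invariance, $X$ is universally balanced. By Corollary~\ref{cor:1}, no population with this ratio exists in high dimension.

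{\small
\begin{thebibliography}{99}

\bibitem{AH12} K.~Atkinson and W.~Han, \emph{Spherical harmonics and approximations on the unit sphere: an introduction}, Lecture Notes in Mathematics 2044, Springer, 2012.

\bibitem{BJP26} A.~Bieniek, D.~Jelito, and M.~Pitera, \emph{Rigidity of conditional dispersion for Gaussian vectors and uniqueness of the 20/60/20 rule}, arXiv:2612.27119 (2026).

\bibitem{BCG17} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, \emph{Gaussian mixtures and normal approximation for V.~N. Sudakov's typical distributions}, Zap. Nauchn. Sem. POMI \textbf{457} (2017), 37--52.

\bibitem{BCG18} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, \emph{Berry--Esseen bounds for typical weighted sums}, Electron. J. Probab. \textbf{23} (2018), no.~92, 1--22.

\bibitem{BCG20} S.~G. Bobkov, G.~P. Chistyakov, and F.~G\"otze, \emph{Normal approximation for weighted sums under a second-order correlation condition}, Ann. Probab. \textbf{48} (2020), 1202--1219.

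\bibitem{Buc17} E.~Buchweitz, \emph{Concentration between L\'evy's inequality and the Poincar\'e inequality for log-concave densities}, arXiv:1706.07984 (2017).

\bibitem{DF84} P.~Diaconis and D.~Freedman, \emph{Asymptotics of graphical projection pursuit}, Ann. Statist. \textbf{12} (1984), 793--815.

\bibitem{HL93} P.~Hall and K.-C. Li, \emph{On almost linearity of low dimensional projections from high dimensional data}, Ann. Statist. \textbf{21} (1993), 867--889.

\bibitem{JP16} P.~Jaworski and M.~Pitera, \emph{The 20-60-20 rule}, Discrete Contin. Dyn. Syst. Ser. B \textbf{21} (2016), 1149--1166. Numbering follows arXiv:1501.02513.

\bibitem{JP17} P.~Jaworski and M.~Pitera, \emph{A note on conditional covariance matrices for elliptical distributions}, Statist. Probab. Lett. \textbf{129} (2017), 230--235. Numbering follows arXiv:1703.00918.

\bibitem{JelPit21} D.~Jelito and M.~Pitera, \emph{New fat-tail normality test based on conditional second moments with applications to finance}, Statist. Papers \textbf{62} (2021), 2083--2108.

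\bibitem{Kel70} D.~Kelker, \emph{Distribution theory of spherical distributions and a location-scale parameter generalization}, Sankhy\=a Ser. A \textbf{32} (1970), 419--430.

\bibitem{Lee13} H.~Leeb, \emph{On the conditional distributions of low-dimensional projections from high-dimensional data}, Ann. Statist. \textbf{41} (2013), 464--483.

\bibitem{Sud78} V.~N. Sudakov, \emph{Typical distributions of linear functionals in finite-dimensional spaces of high dimension}, Soviet Math. Dokl. \textbf{19} (1978), 1578--1582.

\bibitem{Woz24} J.~Wo\'zny, P.~Jaworski, D.~Jelito, M.~Pitera, and A.~Wy{\l}oma\'nska, \emph{Gaussian dependence structure pairwise goodness-of-fit testing based on conditional covariance and the 20/60/20 rule}, arXiv:2404.12696 (2024).

\end{thebibliography}
}

\end{document}
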